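# Hat Matrix Conditions and $L_2$ Differentiability of Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized linear models with one linear predictor and arbitrary deterministic regressors of fixed dimension $p\ge2$, and ask when vanishing leverages and divergent Fisher information imply $L_2$ differentiability. Under two regularity conditions on the error model, which need not be an exponential family, the answer depends only on how many ends of this model lie at finite Fisher distance. With none, the implication holds at every parameter. With one, it holds in Lebesgue measure, uniformly over all designs, but need not hold almost everywhere. With two, there are designs for which, at almost every parameter, no subsequence is locally asymptotically normal.

**MSC** 62F12, 62J12

## 1 Motivation

In linear regression with deterministic regressors and finite Fisher information of location, one condition on the design yields $L_2$ differentiability, and hence local asymptotic normality (LAN): the diagonal of the hat matrix must tend to zero uniformly (Rieder, 1994, Thm. 2.4.2). Pupashenko, Ruckdeschel and Kohl (2015) observe that in generalized linear models (GLMs) this condition is still necessary but no longer sufficient. Their Theorem 2.6 therefore assumes the Lindeberg condition, together with a continuity condition on the Fisher information.

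Their counterexample is a Poisson array whose total information stays bounded. It leaves open how much of these two assumptions is needed once the information diverges.

Related results also place further restrictions on the design. For exponential families, Haberman (1977) and Fahrmeir and Kaufmann (1985) control the variation of the information near the true parameter. Finite-sample theory works with local smoothness and moment bounds (Spokoiny, 2012), or with self-concordant losses and subgaussian designs (Ostrovskii and Bach, 2021). Recently, Li and Lu (2026) treated sparse GLMs under conditions on the fixed design, and Lerasle and Roche (2026) treated Poisson regression with Gaussian design.

We allow all designs, however large or ill-conditioned, and ask instead how many parameters can be exceptional. For a fixed family, $L_2$ differentiability outside a null set goes back to Le Cam (1970). For triangular arrays of GLMs, the decisive quantity turns out to be the Fisher length
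$$\int_{-\infty}^{\infty}\sqrt{I(\theta)}\,d\theta ,$$
where $I(\theta)$ is the information in one observation about its linear predictor.

Suppose this length is infinite and the regularity conditions (R.1) and (R.2) below hold. We show that both assumptions of Pupashenko et al. then follow from the hat matrix condition and divergent information, outside a set of parameters of vanishing measure. This covers Poisson regression with links growing as slowly as $\log^2\theta$, as well as censored extreme value regression. If the length is finite, as in Binomial regression, the conclusion fails for every $p\ge2$, even when the information grows linearly in the sample size. We know of no earlier classification of this kind.

Section 2 states the sufficient conditions (Theorem 2.3), the counterexamples (Theorem 2.5) and the resulting classification (Corollary 2.6). Section 3 treats examples. All proofs are in the appendix.

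## 2 Main Results

We absorb the link function into the error model and write $\mathcal Q=\{Q_\theta\mid\theta\in\mathbb R\}$, with $\theta$ the linear predictor. Let $\varphi_\theta=\sqrt{dQ_\theta}$. Throughout, $\theta\mapsto\varphi_\theta$ is continuously differentiable in $L_2$, with
$$\varphi'_\theta=\tfrac12\Lambda_\theta\varphi_\theta,\qquad I(\theta)=\mathrm E_\theta\Lambda_\theta^2>0 .$$

A *design* consists of vectors $x_1,\dots,x_N$ spanning $\mathbb R^p$. It defines the GLM $P_\beta=\bigotimes_iQ_{\theta_i}$, where $\theta_i=x_i^T\beta$. Put
$$F=F(\beta)=\sum_iI(\theta_i)x_ix_i^T,\qquad q_i=x_i^TF^{-1}x_i,\qquad H_{ii}=I(\theta_i)q_i .$$
The leverages $H_{ii}$ form the diagonal of the hat matrix and sum to $p$. Let $h(\beta)=\max_iH_{ii}$, and let $\lambda(\beta)$ be the smallest eigenvalue of $F(\beta)$.

For $t\in\mathbb R^p$ let $\tau_i=x_i^TF^{-1/2}t$ and $U_i=\tau_i\Lambda_{\theta_i}$. For $b\ge1$ define the remainder
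$$R_b(\beta)=\sup_{|t|\le b}\sum_i\Big\{\mathrm E_{\theta_i}U_i^2\,\mathbf 1(|U_i|>1/b)+\|\varphi_{\theta_i+\tau_i}-\varphi_{\theta_i}-\tau_i\varphi'_{\theta_i}\|^2+\tau_i^2\,|I(\theta_i+\tau_i)-I(\theta_i)|\Big\}.$$

An *array* is a sequence of designs with $p$ fixed, and its quantities carry an index $n$. Suppose $R_{n,b}(\beta)\to0$ for all $b$. The first two terms then give the Lindeberg condition and the expansion which define $L_2$ differentiability at $\beta$ (Rieder, 1994, Def. 2.3.8); the scores are automatically centered. The third term gives condition (iii) of Pupashenko et al. (2015, Thm. 2.6). We write vol for outer Lebesgue measure.

**Definition 2.1.** An array is *$L_2$ differentiable in measure* if $\operatorname{vol}\{\beta\in B\mid R_{n,b}(\beta)>\varepsilon\}\to0$ for all $b\ge1$, $\varepsilon>0$ and bounded $B\subset\mathbb R^p$.

It is *LAN at $\beta$* if there are invertible matrices $A_n$ and asymptotically standard normal vectors $Z_n$ such that, under $P_{n,\beta}$ and for every bounded sequence $t_n$,
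$$\log\frac{dP_{n,\beta+A_nt_n}}{dP_{n,\beta}}=t_n^TZ_n-\tfrac12|t_n|^2+o_P(1).$$

$L_2$ differentiability at $\beta$ implies LAN with $A_n=F_n^{-1/2}$ (Rieder, 1994, Sec. 2.3). So if an array is $L_2$ differentiable in measure, each subsequence has a further subsequence which is $L_2$ differentiable and LAN at almost every $\beta$.

**Definition 2.2.** Let $r_-(\theta)=\int_{-\infty}^\theta\sqrt I$ and $r_+(\theta)=\int_\theta^\infty\sqrt I$. The end $\pm\infty$ of $\mathcal Q$ is *finite* if $r_\pm<\infty$. Put
$$\rho=\min(1,r_-,r_+),\qquad \sigma=\rho/\sqrt I .$$
We call $\mathcal Q$ *regular* if there are constants $c_0,C_0>0$ such that:

- **(R.1)** $\varphi$ is twice continuously differentiable in $L_2$, and for all $\theta$,
$$\|\varphi''_\theta\|\le C_0\sqrt{I(\theta)}/\sigma(\theta),\qquad \mathrm E_\theta|\Lambda_\theta|^3\le C_0I(\theta)/\sigma(\theta).$$
- **(R.2)** $|I'|\ge c_0I/\sigma$ in a neighborhood of each finite end.

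Condition (R.1) bounds the standardized second derivative and third moment, but lets them grow like the inverse distance to a finite end, as they do for rare events. Condition (R.2) requires the information to decay steadily towards such an end. Neither involves the design.

### 2.1 Sufficiency of the Hat Matrix Condition

**Theorem 2.3.** *Let $\mathcal Q$ be regular, and let $p\ge1$, $b\ge1$ and $\varepsilon>0$.*

*(a) If $\mathcal Q$ has no finite end, there is $h_0>0$ such that, for every design and every $\beta$, $h(\beta)\le h_0$ implies $R_b(\beta)\le\varepsilon$.*

*(b) If $\mathcal Q$ has exactly one finite end, there are $h_0>0$ and $\lambda_0<\infty$ such that, for every design and every unit cube $\mathcal C\subset\mathbb R^p$,*
$$\operatorname{vol}\{\beta\in\mathcal C\mid h(\beta)\le h_0,\ \lambda(\beta)\ge\lambda_0,\ R_b(\beta)>\varepsilon\}\le\varepsilon .$$

Part (a) is a routine Taylor argument of self-concordance type. The substance is in (b). Its thresholds depend only on $\mathcal Q,p,b,\varepsilon$, and so not on the sample size, the size of the regressors or the condition number of $F$.

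**Remark 2.4.** Neither hypothesis in (b) can be omitted. The Lindeberg condition implies $h_n(\beta)\to0$. For the other hypothesis, take Poisson regression with log link, $p=1$, and $n$ copies of $x=-n$. Then $h_n=1/n$, but at every $\beta>0$ the expected total count tends to zero and the Lindeberg condition fails.

### 2.2 Counterexamples and Classification

The next result does not need (R.1) or (R.2).

**Theorem 2.5.** *Let $p\ge2$. In each of the following cases there is an array with the stated property which satisfies*
$$\sup_\beta h_n(\beta)\to0\qquad\text{and}\qquad\liminf_n\lambda_n(\beta)/N_n>0\ \text{ for every }\beta .$$

*(a) If $\mathcal Q$ has a finite end, the array is not LAN at any $\beta$ with $(\beta_1,\beta_2)\ne0$.*

*(b) If $\mathcal Q$ has two finite ends, then at almost every $\beta$ no subsequence of the array is LAN.*

Since Definition 2.1 allows arbitrary $A_n$, no change of norming repairs these examples. Call an array *admissible* if $h_n(\beta)\to0$ and $\lambda_n(\beta)\to\infty$ for every $\beta$. The two theorems together give the following.

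**Corollary 2.6.** *Let $\mathcal Q$ be regular and $p\ge2$.*

*(a) All admissible arrays are $L_2$ differentiable at every $\beta$ if and only if $\mathcal Q$ has no finite end. The same holds with "almost every" in place of "every".*

*(b) All admissible arrays are $L_2$ differentiable in measure if and only if $\int_{\mathbb R}\sqrt{I}=\infty$.*

We do not treat several linear predictors per observation, nor the continuous $L_2$ differentiability also considered by Pupashenko et al.

## 3 Examples

We use the identity $\varphi''_\theta=(\frac14\Lambda_\theta^2+\frac12\partial_\theta\Lambda_\theta)\varphi_\theta$, and write $\asymp$ for equality up to constant factors.

**Example 3.1 (Binomial GLM).** Let $Q_\theta=\mathrm{Binom}(m,\ell(\theta))$, where $\ell$ has a continuous positive derivative. Then
$$\int\sqrt I\le\sqrt m\int_0^1\frac{du}{\sqrt{u(1-u)}}=\pi\sqrt m .$$
So Theorem 2.5(b) applies to every such link, including logit and probit.

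**Example 3.2 (Poisson GLM).** Let the mean $\mu(\theta)$ be twice continuously differentiable, with $\mu'>0$ and $\mu(-\infty)=0$. Then $r_-=2\sqrt\mu$. The left end is finite, and the length is infinite exactly when $\mu$ is unbounded.

Assume $\mu$ is unbounded and put $k=\mu'/\mu$. We have $\Lambda=k(Y-\mu)$, $I=k^2\mu$ and $1/\sigma\asymp k(1+\sqrt\mu)$. From $\mathrm E(Y-\mu)^4=\mu+3\mu^2$ we obtain
$$\mathrm E|\Lambda|^3\le Ck^3\mu(1+\sqrt\mu),\qquad\|\varphi''\|\le C\sqrt\mu\,\{k^2(1+\sqrt\mu)+|k'|\}.$$
Also $I'/I=k+2k'/k$. Hence $\mathcal Q$ is regular if
$$|k'|\le Ck^2(1+\sqrt\mu)\qquad\text{and}\qquad\liminf_{\theta\to-\infty}k'/k^2>-\tfrac12 .$$
These conditions hold for each of the following means.

| $\mu(\theta)$ | order of $I(\theta)$ as $\theta\to\infty$ |
|---|---|
| $e^\theta$ | $e^\theta$ |
| $\{\log(1+e^\theta)\}^a$, $a>0$ | $\theta^{a-2}$ |
| $\{\log(1+\log(1+e^\theta))\}^2$ | $\theta^{-2}$ |

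In the last row, and in the second for $a<1$, the information is integrable and vanishes at both ends, just as in logistic regression. Theorem 2.3(b) applies nevertheless.

**Example 3.3 (Gumbel regression with a threshold).** Let $Y-\theta$ be standard Gumbel, and put $\mu=e^\theta$. Then $T=e^{-Y}$ is exponential with rate $\mu$. All three cases occur, depending on what is recorded.

If $Y$ is recorded, then $\Lambda=1-\mu T$ and $I=1$. The model is regular and has no finite end.

If $\max(Y,0)$ is recorded, the model is no longer a one-parameter exponential family, and
$$\Lambda=\mathbf 1(T<1)-\mu\min(T,1),\qquad I=1-e^{-\mu},\qquad\sigma\asymp1 .$$
The third and fourth absolute moments of $\Lambda$ and the second moment of $\partial_\theta\Lambda$ are $O(\min(1,\mu))$. For $\theta\le0$ we have $I'=\mu e^{-\mu}\asymp I$. So the model is regular with one finite end.

If only $\mathbf 1(Y>0)$ is recorded, there are two finite ends by Example 3.1.

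## Appendix A: Proofs

Constants $c,C>0$ may change from line to line and never depend on the design. We write $\preceq$ for the positive semidefinite order.

### A.1 Proof of Theorem 2.3(a)

Since $I'=8\langle\varphi',\varphi''\rangle$, condition (R.1) gives $|I'|\le4C_0I/\sigma$. Also $|\rho'|\le\sqrt I$ almost everywhere. Hence $\sigma$ is Lipschitz with constant $L=1+2C_0$.

**Lemma A.1.** *Let $0<\kappa\le1/(2bL)$ and $\mathcal B=\{i\mid\sqrt{q_i}>\kappa\sigma(\theta_i)\}$. Then*
$$R_b(\beta)\le Cb^4\kappa+3b^2\sum_{i\in\mathcal B}q_i\sup_{|\tau|\le b\sqrt{q_i}}I(\theta_i+\tau).$$

*Proof.* We have $|\tau_i|\le b\sqrt{q_i}$ and $\|\varphi'\|=\sqrt I/2$. So each of the three terms belonging to index $i$ is at most $b^2q_i$ times the displayed supremum. This deals with $i\in\mathcal B$.

For $i\notin\mathcal B$ we have $|\tau_i|\le b\kappa\sigma(\theta_i)$. Between $\theta_i$ and $\theta_i+\tau_i$ it follows that $\sigma\ge\sigma(\theta_i)/2$ and $|I/I(\theta_i)-1|\le Cb\kappa$. Thus the third term is at most $Cb^3\kappa H_{ii}$. By Taylor's formula and (R.1), the second is at most $Cb^4\kappa^2H_{ii}$. The first is at most $b\,\mathrm E|U_i|^3\le C_0b^4\kappa H_{ii}$. Finally use $\sum H_{ii}=p$. ∎

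Without finite ends, $\sigma=I^{-1/2}$, and $\mathcal B$ is empty for $\kappa=\sqrt{h(\beta)}$. So $R_b\le Cb^4\sqrt h$ for small $h$, which proves (a). ∎

### A.2 Proof of Theorem 2.3(b)

After changing the signs of $\theta$ and of the $x_i$ if necessary, the finite end is $-\infty$. Fix $\theta_0$ such that (R.2) holds on $(-\infty,\theta_0]$. There $I'$ has constant sign, and the sign is positive because $r_-<\infty$. Put
$$g(\theta)=r_-(\min(\theta,\theta_0)).$$
This function is nondecreasing, bounded and Lipschitz.

As $r_+=\infty$, the function $\rho$ is nondecreasing. Since $\sqrt I=\rho/\sigma$ and $\sigma$ is Lipschitz,
$$\sqrt{I(\theta)}\ge c/(1+\theta-\theta_0)\qquad(\theta\ge\theta_0).\tag{A.1}$$
It follows that
$$g(\theta)-g(\theta')\le C(\theta-\theta')\sqrt{I(\theta)}\qquad(\theta'<\theta).\tag{A.2}$$
Indeed, for $\theta\le\theta_0$ this holds by monotonicity of $I$, and for $\theta'\ge\theta_0$ it is trivial. For $\theta'<\theta_0<\theta$, the difference quotient of $g$ is at most
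$$C\,\frac{\min(1,\theta_0-\theta')}{\theta-\theta'}\le\frac{C}{1+\theta-\theta_0},$$
and (A.1) applies.

Thus the information at $\theta$ controls all *backward* increments of $g$. The main step is to show that, at most parameters, it controls the *forward* increments too.

**Proposition A.2.** *For $0<\eta\le1/(4p)$ there is $K<\infty$ with the following property. For every $A\ge1$ there are $h_0>0$ and $\lambda_0<\infty$ such that, for every design and unit cube $\mathcal C$, outside a set of volume at most $(4p+2)\eta$, each $\beta\in\mathcal C$ with $h(\beta)\le h_0$ and $\lambda(\beta)\ge\lambda_0$ satisfies*

*(i) $\sum_i\{g(\theta_i+A\sqrt{q_i})-g(\theta_i)\}^2\le K^2A^2$;*

*(ii) $\theta_i+A\sqrt{q_i}<\theta_0$ whenever $\theta_i\le\theta_0-1$.*

It is essential that $K$ does not depend on $A$. We prove the proposition in Sections A.3–A.5, and first deduce the theorem.

Choose $\kappa$ in Lemma A.1 with $Cb^4\kappa\le\varepsilon/2$, and $\eta$ with $(4p+2)\eta\le\varepsilon$. This fixes $K$. Let $A\ge2b$, and decrease $h_0$ so that $h_0\le\kappa^2\rho(\theta_0-1)^2$. Consider a $\beta$ to which the proposition applies.

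For $i\in\mathcal B$ we have $\kappa^2\rho(\theta_i)^2<H_{ii}\le h_0$, so $\theta_i<\theta_0-1$. By (ii), the inequality $I'\ge c_0I/\sigma$ holds up to $\theta_i+A\sqrt{q_i}$. Moreover, $\sigma(\theta_i+u\sqrt{q_i})\le(\kappa^{-1}+Lu)\sqrt{q_i}$ for $u\ge0$. Integration gives
$$\frac{I(\theta_i+\frac A2\sqrt{q_i})}{I(\theta_i+b\sqrt{q_i})}\ge\Gamma(A):=\Big(\frac{1+\kappa LA/2}{1+\kappa Lb}\Big)^{c_0/L}.$$
Since $g'=\sqrt I$ is increasing on this range,
$$\{g(\theta_i+A\sqrt{q_i})-g(\theta_i)\}^2\ge\tfrac14A^2\,\Gamma(A)\,q_i\sup_{|\tau|\le b\sqrt{q_i}}I(\theta_i+\tau).$$
Now (i) and Lemma A.1 give $R_b(\beta)\le\varepsilon/2+12b^2K^2/\Gamma(A)$. This is at most $\varepsilon$ once $A$ is large. ∎

### A.3 A Potential for Successive Cuts

A *cell* is a bounded open convex polytope $G$. Write $\beta_G$ for its centroid and $\|y\|_G=\sup_Gy^T\beta-\inf_Gy^T\beta$, which is a norm. We use three standard facts, for $\|y\|_G=1$.

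- **(F1)** The Minkowski–Radon inclusion $-(G-\beta_G)\subset p(G-\beta_G)$ holds. Hence $\sup_Gy^T(\beta-\beta_G)\ge1/(p+1)$.
- **(F2)** For $0<\delta\le1$, the cap where $y^T\beta$ is within $\delta$ of its supremum has relative volume at least $\delta^p$. To see this, shrink $G$ towards a maximizer.
- **(F3)** For $\beta$ uniform on $G$, the density of $y^T\beta$ is at most $p$. To see this, compare $G$ with the double cone over a section.

A *cutting scheme* starts from the open cube $\mathcal C$. Each cell $G$ is either final, or is cut by one or two parallel hyperplanes $\{y^T\beta=t\}$ which meet $G$, where $\|y\|_G=1$. A cut carries a weight $w\ge1$, and one of the resulting cells is *marked*.

Let $\beta$ be uniform on $\mathcal C$ and follow the cells containing it. Assume this path is almost surely finite. Define
$$S=\mathrm{Id}+\sum w\,yy^T,\qquad D=\sum\frac{yy^T}{(y^T\beta-t)^2}.$$
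The first sum runs over the cuts at which $\beta$ enters the marked cell. The second runs over the $2p$ faces of $\mathcal C$ and all hyperplanes used along the path. The ellipsoid $\{\beta+u\mid u^TDu<1\}$ meets none of these hyperplanes, so it lies in the final cell. It is the Dikin ellipsoid of interior point theory (Nesterov and Nemirovskii, 1994).

The next lemma compares $D$ with $S$ through a trace power. For related uses of trace powers under rank-one updates, see Carpentier et al. (2020).

**Lemma A.3.** *If each marked cell has relative volume at least $\alpha>0$ in its parent, there is $\gamma=\gamma(p,\alpha)\in(0,\frac14]$ such that*
$$\mathrm E\operatorname{tr}\big[(S^{-1}D)^\gamma\big]\le4p+\mathrm E\sum w^{-\gamma},$$
*where the sum runs over all cuts along the path.*

*Proof.* Write $\Psi(S,D)=\operatorname{tr}[(S^{-1}D)^\gamma]$. Before the first cut, $\mathrm E\Psi\le2p/(1-2\gamma)\le4p$.

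Now let $S,D$ denote the matrices accumulated on reaching a cell $G$ which is cut in direction $y$. The Dikin ellipsoid lies in $G$, so $y^TD^{-1}y\le1$. The number $v=y^TS^{-1}y$ is the same for all $\beta\in G$. Put $f(a)=(1+a)^\gamma-1$. We claim that, for $a\ge0$,
$$\Psi(S,D+ayy^T)-\Psi(S,D)\le v^\gamma f(a),\tag{A.3}$$
$$\Psi(S+wyy^T,D)-\Psi(S,D)\le w^{-\gamma}-v^\gamma.\tag{A.4}$$

For (A.3), let $z=S^{-1/2}y$ and $M_u=S^{-1/2}(D+uyy^T)S^{-1/2}$. Then $|z|^2=v$, and the Sherman–Morrison formula gives $z^TM_u^{-1}z\le1/(1+u)$. By Jensen's inequality,
$$\frac d{du}\operatorname{tr}M_u^\gamma=\gamma z^TM_u^{\gamma-1}z\le\gamma|z|^{2\gamma}(z^TM_u^{-1}z)^{1-\gamma}\le\gamma v^\gamma(1+u)^{\gamma-1}.$$
Integrate over $[0,a]$.

For (A.4), let $z=D^{-1/2}y$ and $M_u=D^{-1/2}(S+uyy^T)D^{-1/2}$. Now $|z|\le1$ and $z^TM_u^{-1}z=v_u:=v/(1+uv)$. Again by Jensen's inequality,
$$\frac d{du}\operatorname{tr}M_u^{-\gamma}=-\gamma z^TM_u^{-1-\gamma}z\le-\gamma v_u^{1+\gamma}=\frac d{du}v_u^\gamma .$$
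Integrate over $[0,w]$ and use $v_w\le1/w$.

The cut adds $a(\beta)yy^T$ to $D$, where $a(\beta)$ is a sum of at most two terms $(y^T\beta-t)^{-2}$. Since $f$ is subadditive, (F3) gives
$$\mathrm E[f(a(\beta))\mid G]\le4p\int_0^1\{(1+u^{-2})^\gamma-1\}\,du .$$
Choose $\gamma$ so small that this is at most $\alpha$. On the marked cell update $S$ first, which only decreases $v$, and then update $D$. By (A.3) and (A.4), the expected change of $\Psi$ given $G$ is at most
$$\alpha v^\gamma+w^{-\gamma}-\alpha v^\gamma=w^{-\gamma}.$$
Sum over the steps and apply Fatou's lemma. ∎

### A.4 Choice and Number of Cuts

Fix $\eta\le1/(4p)$. From here to the end of Section A.5, constants depend only on $\mathcal Q$, $p$ and $\eta$. Fix $\zeta\le\eta/(10(p+1))$ with $1/\zeta\in\mathbb N$, and let $\alpha=\zeta^p$.

The *core* of a cell is $G^\circ=\beta_G+(1-\eta)(G-\beta_G)$. Its relative volume is at least $3/4$. Let $\Phi(\beta)=(g(x_i^T\beta))_{i\le N}$, let $o_i$ be the oscillation of $\Phi_i$ on $G^\circ$, and put $s(G)^2=\sum_io_i^2$.

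**Lemma A.4.** *If $s=s(G)>0$, then $G$ can be cut by two parallel hyperplanes with normal $y$, $\|y\|_G=1$, so that the two outer cells $G_-$ and $G_+$ have the following properties.*

*(1) Both have relative volume at least $\alpha$, and one of $G_\pm\cap G^\circ$ has relative volume at least $1/4$ in $G$.*

*(2) $F(\beta)\succeq cs^2yy^T$ for all $\beta\in G_+$.*

*(3) There is a unit vector $e\in\mathbb R^N$ with $e^T(\Phi(\beta_+)-\Phi(\beta_-))\ge cs$ for all $\beta_\pm\in G_\pm$.*

*Proof.* Consider only indices with $o_i>0$, and put $y_i=x_i/\|x_i\|_G$. Then $\Phi_i$ is a nondecreasing function of $y_i^T(\beta-\beta_G)\in[-1,1]$. Divide $[-1,1]$ into intervals of length $\zeta$. One of them meets the range of $y_i^T(\beta-\beta_G)$ on $G^\circ$ and carries an increment $d_i\ge\zeta o_i/2$ of this function.

The unit sphere of $\|\cdot\|_G$ can be covered by at most $(5/\zeta)^p$ sets of diameter at most $\zeta$. By the pigeonhole principle there is an index set $J$, whose members share one interval $[t,t+\zeta]$, such that
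$$\|y_i-y_j\|_G\le\zeta\quad(i,j\in J),\qquad d^2:=\sum_{i\in J}d_i^2\ge cs^2 .$$
Let $\bar y=d^{-2}\sum_Jd_i^2y_i$ and $y=\bar y/\|\bar y\|_G$. Then $1-\zeta\le\|\bar y\|_G\le1$, and $\|y-y_i\|_G\le2\zeta$ for $i\in J$. Define
$$G_-=G\cap\{y^T(\beta-\beta_G)<t-2\zeta\},\qquad G_+=G\cap\{y^T(\beta-\beta_G)>t+3\zeta\}.$$

By (F1), the range of $y_i^T(\beta-\beta_G)$ on $G$ extends at least $10\zeta$ beyond its range on $G^\circ$ on each side. So the range of $y^T(\beta-\beta_G)$ on $G$ contains $(t-7\zeta,t+8\zeta)$, and (F2) gives the first claim in (1). By (F3), the middle cell has relative volume at most $5p\zeta\le1/8$. This gives the second claim.

For $i\in J$ and $\beta_\pm\in G_\pm$ we have $\Phi_i(\beta_+)-\Phi_i(\beta_-)\ge d_i$. This proves (3), with $e_i=d_i/d$ on $J$ and $e_i=0$ elsewhere. By (A.2) it also gives $\sqrt{I(x_i^T\beta_+)}\ge cd_i/\|x_i\|_G$. Therefore
$$F(\beta_+)\succeq c\sum_Jd_i^2y_iy_i^T\succeq cd^2\bar y\bar y^T,$$
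which proves (2). ∎

The core of a subcell need not lie in the core of its parent, so $s(G)$ may increase along the path. The number of cuts at each level is nevertheless bounded in mean.

**Lemma A.5.** *In a scheme which uses the cuts of Lemma A.4, and for any $s_*>0$, the expected number of cuts along the path with $s(G)\in(s_*/2,s_*]$ is at most $C$. Finiteness of the path need not be assumed.*

*Proof.* The Gaussian kernel is positive definite. So there are unit vectors $\chi(z)$ in a Hilbert space with $\langle\chi(z),\chi(z')\rangle=e^{-|z-z'|^2}$ for $z,z'\in\mathbb R^N$. Put $z(\beta)=\Phi(\beta)/s_*$. The conditional means of $\chi(z(\beta))$ given the successive cells form a martingale. Its expected squared increments sum to at most $1$. It suffices to show that each cut in question contributes a conditional variance of at least $c$.

Suppose $G_+\cap G^\circ$ has relative volume at least $1/4$. The other case is symmetric, with $-e$ in place of $e$. Let $a=\sup_{G_-}e^Tz(\beta)$. By property (3), $e^Tz(\beta)-a\ge c$ on $G_+$. Choose $z_1\in z(G_+\cap G^\circ)$, and let $z_2$ be its reflection in the hyperplane $\{e^Tz=a\}$. Then
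$$\langle\chi(z),\chi(z_1)-\chi(z_2)\rangle=e^{-|z-z_1|^2}\big(1-e^{-4(e^Tz-a)(e^Tz_1-a)}\big).$$
Evaluated at $z(\beta)$, this is nonpositive on $G_-$ and nonnegative on $G_+$. It is at least $c$ on $G_+\cap G^\circ$, because $z(G^\circ)$ has diameter at most $1$.

Hence the means of $\chi(z(\beta))$ on $G_+$ and $G_-$ are at distance at least $c$. Both cells have conditional probability at least $\alpha$, so the conditional variance is at least $c$. ∎

### A.5 Proof of Proposition A.2

Let $s_0\ge1$, and take $\gamma$ from Lemma A.3. No constant below depends on $s_0$. We cut in two stages.

*Stage 1.* While $s(G)>s_0$, cut as in Lemma A.4, mark $G_+$, and use the weight $w=s(G)/s_0$. Since $s(G)\le\sqrt N\sup g$, only finitely many dyadic levels occur. By Lemma A.5 the stage ends almost surely, in a cell $G_1$ with $s(G_1)\le s_0$.

Let $W$ be the sum of $w^{-\gamma}$ over the cuts of this stage along the path. Lemma A.5 gives
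$$\mathrm EW\le C\sum_{j\ge0}2^{-j\gamma}\le C .$$
On a marked cell, property (2) gives $wyy^T\preceq CF(\beta)/(ws_0^2)$. As $w^{-1}\le w^{-\gamma}$, this stage adds at most $CWF(\beta)/s_0^2$ to $S$.

*Stage 2.* Say that $i$ *straddles* $G$ if $x_i^T\beta$ takes both values $\theta_0-1$ and $\theta_0$ on $G^\circ$. Since $g(\theta_0)>g(\theta_0-1)$, at most $Cs_0^2$ indices straddle $G_1$. While one of these indices also straddles the current cell $G$, cut along $\{x_i^T\beta=\theta_0\}$, mark the side $x_i^T\beta>\theta_0$, and use the weight $w=s_0^{2/\gamma}$.

The marked cell has relative volume at least $\alpha$, by (F1) and (F2). Each index is used at most once. So this stage ends, in a cell $G_2$, and its sum of $w^{-\gamma}$ is at most $C$.

At such a cut, $y=x_i/\|x_i\|_G$ with $\|x_i\|_G\ge1$. On the marked cell we have $\theta_0<\theta_i\le\theta_0+\|x_i\|_G$, so (A.1) gives
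$$yy^T\preceq CI(\theta_i)x_ix_i^T\preceq Ch(\beta)F(\beta).$$
Thus this stage adds at most $Cs_0^{2+2/\gamma}h(\beta)F(\beta)$ to $S$.

*Conclusion.* Put $\lambda_0=s_0^2$ and $h_0=s_0^{-4-2/\gamma}$. If $\lambda(\beta)\ge\lambda_0$ and $h(\beta)\le h_0$, the bounds above give
$$S\preceq C(1+W)F(\beta)/s_0^2 .$$
By Lemma A.3 and Markov's inequality, $D\preceq CS$ and $W\le C$ outside a set of volume $2\eta$. For the remaining such $\beta$,
$$D\preceq K_1^2F(\beta)/s_0^2,$$
with $K_1\ge1$ independent of $s_0$. Hence $\beta\pm u\in G_2\subset G_1$ whenever $u^TFu<s_0^2/K_1^2$.

Given $G_j$, the point $\beta$ is uniform on $G_j$. So outside a further set of volume $4p\eta$, we have $\beta\in\beta_G+(1-2\eta)(G-\beta_G)$ for both $G=G_1$ and $G=G_2$. By (F1), $\beta\pm u\in G$ implies $u\in\frac{p+1}2(G-\beta_G)$, and therefore $\beta+\frac{2\eta}{p+1}u\in G^\circ$.

Now take $K=K_1(p+1)/\eta$ and $s_0=KA$. We obtain
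$$\{\beta+u\mid u^TFu\le A^2\}\subset G_1^\circ\cap G_2^\circ .$$
On this ellipsoid the $i$th predictor ranges over $[\theta_i-A\sqrt{q_i},\theta_i+A\sqrt{q_i}]$. Assertion (i) follows from $s(G_1)\le s_0$. An index violating (ii) would straddle both $G_1$ and $G_2$, which is impossible once Stage 2 has ended. ∎

### A.6 Proof of Theorem 2.5

*The designs.* In case (a) we may assume that $-\infty$ is a finite end, and we put $\omega(z)=r_-(-z)$. In case (b) put $\omega(z)=r_-(-z)+r_+(z)$. In both cases $\omega(z)\to0$ as $z\to\infty$. Let $m_n=\lceil\sqrt n\,\rceil$, and choose $T_n\ge n^5$ with
$$nm_n\,\omega(T_n/n^4)^2\to0 .$$

Write $e(a)=(\cos a,\sin a,0,\dots,0)^T$. In case (a), let $\mathcal A_n$ consist of the single angle $a_n=\sum_{j\le n}1/j$. In case (b), let $\mathcal A_n=\{\pi j/n\mid1\le j\le n\}$. The $n$th design contains

- $m_n$ copies of $T_ne(a)$ for each $a\in\mathcal A_n$;
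- $nm_n$ copies of each coordinate unit vector.

Replication gives $h_n\le1/m_n$ everywhere. Also $N_n\le(p+1)nm_n$ and $\lambda_n(\beta)\ge nm_n\min_kI(\beta_k)$. So both displayed conditions of the theorem hold.

*Suitable indices.* Fix $\beta$ with $(\beta_1,\beta_2)=r(\cos\psi,\sin\psi)$ and $r>0$. Put $d_n=\min_{a\in\mathcal A_n}|e(a)^T\beta|$. Call $n$ *suitable* if $n^{-3}\le d_n\le4r/n$ and, in case (a), also $e(a_n)^T\beta<0$.

In case (a), infinitely many $n$ are suitable. To see this, let $\psi_k=\psi+\pi/2+2\pi k$ for large $k$, and choose $n$ with $a_{n-2}<\psi_k\le a_{n-1}$. Then $a_n-\psi_k\in[1/n,3/n]$ and $e(a_n)^T\beta=-r\sin(a_n-\psi_k)$.

In case (b), $d_n\le\pi r/(2n)$ always. Within any bounded set, the parameters with $d_n<n^{-3}$ have volume $O(n^{-2})$. By the Borel–Cantelli lemma, for almost every $\beta$ all large $n$ are suitable.

It remains to exclude LAN along any sequence of suitable $n$.

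*Failure of LAN.* The curve $\varphi$ converges at each finite end. It is continuous and nonconstant, so some $\varphi_{\theta^*}$ differs from these limits. Let $e=e(a)$ attain the minimum $d_n$, and put
$$\delta_n=\tfrac12(\theta^*/T_n-e^T\beta)\,e .$$
For large suitable $n$ we have $|\delta_n|\le3d_n/4$. Hence, for $0\le u\le1$ and $a\in\mathcal A_n$, the predictor $T_ne(a)^T(\beta+u\delta_n)$ keeps its sign and has modulus at least $T_n/n^4$. Therefore
$$\sup_{0\le u\le1}\sum_i\|\varphi_{x_i^T(\beta+u\delta_n)}-\varphi_{x_i^T\beta}\|^2\le nm_n\,\omega(T_n/n^4)^2+C(\beta)\,nm_n|\delta_n|^2\to0 .$$

At $\beta+2\delta_n$, on the other hand, $m_n$ predictors equal $\theta^*$, whereas at $\beta$ they tend to a finite end. So the corresponding sum diverges. In total variation distance, these two facts give
$$\sup_{0\le u\le1}d_{TV}(P_{n,\beta+u\delta_n},P_{n,\beta})\to0,\qquad d_{TV}(P_{n,\beta+2\delta_n},P_{n,\beta})\to1.\tag{A.5}$$

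Suppose LAN holds with matrices $A_n$. Whenever $t_n\to t$, the distance $d_{TV}(P_{n,\beta+A_nt_n},P_{n,\beta})$ then converges to that between $N(0,1)$ and $N(|t|,1)$. Put $t_n=A_n^{-1}\delta_n$ and $u_n=\min(1,1/|t_n|)$. By the first part of (A.5), every limit point of the bounded sequence $u_nt_n$ is zero. Hence $t_n\to0$, and so $2t_n\to0$. This contradicts the second part of (A.5). ∎
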